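# How many extra rows does column-coherent matrix decomposition need?

Claude

*Autonomous unpublished manuscript*

**Abstract** A column-coherent decomposition approximates a matrix $X$ by $WS$, where each of the $k$ rows of $S$ is the indicator of an interval. The optimal error is known to be inapproximable, yet ordinary segmentation matches it in polynomial time with $2k-1$ rows. We ask whether this doubling is necessary, and show that it is, assuming the Small-Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. For every $\epsilon>0$ there is $\gamma>0$ such that no polynomial-time algorithm with $(2-\epsilon)k$ rows comes within a factor $1+\gamma$ of the optimal error. The same reduction shows that $1/2$ is the best approximation ratio for the explained sum of squares, and we attain this ratio. The dependence of $\gamma$ on $\epsilon$ cannot be removed: an algorithm that pairs the jumps of a segmentation obtains a factor $1+\gamma$ with $(2-\gamma/64)k$ rows, and a constant factor with $(3/2+\epsilon)k$ rows.

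**Keywords** Matrix decomposition · Consecutive ones property · Bicriteria approximation · Small-set expansion

## 1 Introduction

A matrix decomposition is easier to interpret when one of its factors has a simple shape. For a matrix $X$ holding $n$ time series of length $m$, Tatti (2023) proposed approximating $X$ by $WS$, where $W$ is arbitrary and each of the $k$ rows of $S$ marks a time interval. The intervals may overlap.

Two results in that paper lead to our question. First, unless $\mathbf P=\mathbf{NP}$, the smallest error cannot be approximated within any factor. Second, the intervals cut the time axis into at most $2k-1$ segments. Hence the optimal segmentation with $2k-1$ segments, which is easy to compute, is at least as accurate as the optimal decomposition with $k$ rows. *How many rows does an efficient algorithm need in order to match the best $k$ rows?*

One might expect the answer to be well below $2k$. Segmentation makes no use of overlaps, and for a single series that has an exact decomposition about $1.28k$ intervals suffice (Karloff et al. 2011). We show, under a standard complexity assumption, that the answer is nevertheless $2k$ up to lower-order terms. This holds even for $n\in\mathcal O(\log m)$. We also show that any fixed loss in the error buys a constant fraction of the rows. Table 1 lists the results.

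**Table 1** Guarantees relative to the best decomposition with $k$ rows

| Rows | Guarantee | Status | Source |
|---|---|---|---|
| $k$ | any factor in error | NP-hard | Tatti (2023) |
| $2k-1$ | no loss in error | polynomial | Tatti (2023) |
| $(2-\epsilon)k$ | factor $1+\gamma(\epsilon)$ in error | hard | Corollary 5.1 |
| $\rho k$, $\rho<2$ | fraction $\rho/2+\epsilon$ of gain | hard | Corollary 5.2 |
| $r\le 2k-1$ | fraction $\frac{r-1}{2k-2}$ of gain | polynomial | Proposition 6.1 |
| $(2-\gamma/64)k$, $\gamma\le16$ | factor $1+\gamma$ in error | polynomial | Proposition 6.2 |
| $(3/2+\epsilon)k$ | factor $2^{\mathcal O(1/\epsilon)}$ in error | polynomial | Proposition 6.3 |

Error is the squared Frobenius error, and gain is $\|X\|_F^2$ minus the error. The word "hard" is defined in Sect. 2.

The reduction turns each vertex of a graph into a short run of columns of nearly unit length. Each edge becomes two opposite jumps, which a single interval can produce. A vertex set with few outgoing edges can then be reproduced at a rate of two columns per row.

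The difficulty is that opposite jumps force the columns to be correlated, and a decomposition could exploit these correlations without finding such a set. We therefore choose the columns so that, on a forest, overlaps at best break even: every row gains at most one unit. We then show that it is hard to tell a graph with a nearly isolated small set from a graph whose small sets are nearly forests.

Section 2 fixes the notation. We treat the graph problem in Sect. 3, construct the matrix in Sect. 4, and combine the two in Sect. 5. The algorithms are in Sect. 6. Earlier work is discussed in Sect. 7, and open questions in Sect. 8.

## 2 Preliminaries and problem definition

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, and $P_V$ for the orthogonal projection onto a subspace $V$. Input matrices are rational.

A binary matrix is a *C1P matrix* if its first row is all 1s and the 1s in every other row, if any, are consecutive. A *$k$-decomposition* is a product $Y=WS$, where $S$ is a C1P matrix with at most $k$ rows. Deleting or repeating columns of a $k$-decomposition yields a $k$-decomposition.

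The *error* of $Y$ is $\|X-Y\|^2$, and its *gain* is $\|X\|^2-\|X-Y\|^2$. We denote their optimal values over $k$-decompositions by $\mathrm{OPT}(X,k)$ and $\mathrm{GAIN}(X,k)$. Thus $\mathrm{GAIN}(X,k)$ is the maximum of $\|XP_V\|^2=\operatorname{tr}(P_VX^TX)$ over the possible row spaces $V$ of $S$.

Let $\mathrm{SEG}(X,\ell)$ be the smallest error of a matrix whose columns form at most $\ell$ constant segments. It can be computed in polynomial time (Bellman 1961). Such a matrix is an $\ell$-decomposition, and by Proposition 6.1 of Tatti (2023),

$$\mathrm{SEG}(X,2k-1)\le \mathrm{OPT}(X,k). \tag{1}$$

**Problem 2.1** (Dcmp$(\rho,\alpha)$) Given $X$ and $k$, find a $\lfloor\rho k\rfloor$-decomposition with error at most $\alpha\,\mathrm{OPT}(X,k)$.

By Eq. 1, Dcmp$(2,1)$ is solvable in polynomial time.

To state our assumption, let $(a_{uv})$ be a symmetric non-negative $N\times N$ matrix with unit row sums, and write $a(B)=\sum_{u,v\in B}a_{uv}$. The *Small-Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer (2010) says that for every $\eta>0$ there is $\delta>0$ for which the following cases, with $s=\delta N$, are NP-hard to distinguish.

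- Yes: some set $B$ of size $s$ has $a(B)\ge(1-\eta)s$.
- No: every set $B$ of size $s$ has $a(B)\le\eta s$.

We call a task *hard* if a randomized polynomial-time algorithm for it, together with SSEH, implies $\mathbf{NP}\subseteq\mathbf{BPP}$.

Finally, we need a known description of exact decompositions (Bansal et al. 2006; Karloff et al. 2011), adapted to the constant first row. If $Y$ has $\ell$ columns, its $i$th *jump* is $Y_{\cdot i}-Y_{\cdot(i-1)}$, where indices are taken modulo $\ell$.

**Lemma 2.1** *$Y$ is a $k$-decomposition if and only if its $\ell$ jumps can be partitioned into at least $\ell-k+1$ non-empty sets, each summing to zero.*

**Proof** An interval $[a,b]$ adds its weight to jump $a$ and subtracts it from jump $b+1$. View it as an edge between these jumps. The first row affects no jump, so we get a graph with at most $k-1$ edges. It has at least $\ell-k+1$ components, each summing to zero.

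Conversely, for a zero-sum set $i_1<\dots<i_p$, use the intervals $[i_j,i_p-1]$ for $j<p$, weighted by the jumps at $i_j$. At most $k-1$ intervals then reproduce all jumps, and the first row supplies the missing constant. □

## 3 Graphs whose small sets are nearly forests

The *cycle rank* of a graph is the least number of edges whose removal leaves a forest. Our reduction starts from the following problem.

**Proposition 3.1** *Let $0<\xi<1$, and let $D\ge100/\xi$ and $M\ge1$ be integers. There is $\delta>0$ such that the following cases are hard to distinguish for a graph $H$ with $K/\delta$ vertices, degrees at most $2D$, and girth greater than $M$.*

- *Yes: some set of $K$ vertices contains at least $(1-\xi)DK/2$ edges and meets at most $(1+\xi)DK/2$ edges.*
- *No: every set of at most $MK$ vertices induces a subgraph of cycle rank at most $K/M$.*

**Proof** Choose $\theta\in(0,1)$, and then $0<\eta\le\xi/2$, so that

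$$2(4D)^M(2e\theta DM^2)^{1/(2M)}\le\frac12,\qquad 8D(M/\theta)^2\eta\le\frac1{4eM}. \tag{2}$$

Let SSEH supply $\delta$, and choose an integer $g\ge M$ with $(eg/(M\delta))^{M/g}\le2$.

Take an instance $(a_{uv})$, where we may assume that $N$ is large. Replace each index by a *cloud* of $N$ vertices, and set $K=sN=\delta N^2$. Form $H_0$ by joining two distinct vertices in clouds $u$ and $v$ with probability $Da_{uv}/N$, independently for all pairs. Obtain $H$ by deleting every edge that has an end of degree above $2D$ or lies on a cycle of length at most $g$.

*Yes case.* Let $U$ be the union of the clouds of $B$. In $H_0$, the expected number of edges inside $U$ is at least $(1-\eta)DK/2-Ds/2$. The expected number meeting $U$ is at most $DN(s-a(B)/2)\le(1+\eta)DK/2$. By Chebyshev's inequality, both counts are within $o(K)$ of their means with probability $1-o(1)$.

The expected number of $j$-cycles is at most $D^j\operatorname{tr}(a^j)\le D^jN$. So, with probability $1-o(1)$, only $o(K)$ edges lie on short cycles.

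A degree $d$ has mean $\mu\le D$ and variance at most $D$. If $d>2D$, then $d\le2(d-\mu)^2/D$. Hence the vertices of $U$ with large degree have at most $2K$ edges in expectation, and at most $20K\le\xi DK/5$ edges with probability at least $0.9$. Altogether, $U$ is as required with probability at least $0.9-o(1)$.

*No case.* Set $t=K/(2M)$. We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $\mu$ reaches $t$ with probability at most $(e\mu/t)^t$.

Let $B$ be any set of at most $Ms/\theta$ indices. Split it into at most $4M/\theta$ parts of size at most $s/2$. Applying the assumption to the union of each two parts gives $a(B)\le16(M/\theta)^2\eta s$. By Eq. 2, the clouds of $B$ contain at most $DNa(B)/2\le t/(2e)$ edges in expectation. Thus, except with probability $2^N2^{-t}=o(1)$, the clouds of every such $B$ contain fewer than $t$ edges. Assume that this holds.

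Suppose that a set $A$ with $|A|\le MK$ has cycle rank above $2t$ in $H$. Discard its tree components. Each remaining component has more than $g$ vertices, so $H[A]$ has a maximal spanning forest $F$ with at most $MK/g$ trees. Call a cloud *light* if it has fewer than $\theta N$ vertices in $A$. At most $Ms/\theta$ clouds are not light. Consequently,

$(*)$ $H_0$ contains $F$ and at least $t$ further edges inside $A$ that have an end in a light cloud.

Now fix a forest $F$ with at most $MK$ vertices and at most $MK/g$ trees. This also fixes $A$ and the light clouds. The further edges are independent of the edges of $F$, and their expected number is at most $\theta D|A|$. So $(*)$ has probability at most $\Pr[F\subseteq H_0]\,(2e\theta DM^2)^t$.

To sum over $F$, we specify its roots, its shape as an ordered rooted forest, and its other vertices. There are at most $(eg/(M\delta))^{MK/g}\le2^K$ root sets and at most $4^{MK}$ shapes. The edge probabilities at any vertex sum to at most $D$. Hence, for fixed roots and shape, summing over one leaf at a time bounds the sum of $\Pr[F\subseteq H_0]$ by $D^{MK}$. Therefore $(*)$ holds for some $F$ with probability at most

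$$2^K(4D)^{MK}(2e\theta DM^2)^{t}\le2^{-K},$$

by Eq. 2. So $H$ is a No instance with probability $1-o(1)$. □

## 4 Encoding a graph as a matrix

In this section all graphs have degrees at most a constant $\Delta$, and the edges at each vertex $v$ are numbered $1,\dots,d(v)$.

### 4.1 Choosing the columns

Give $v$ the *slots* $(v,0),\dots,(v,d(v))$. Each slot will become a column. For a vertex set $A$, let $\mathbb R^A$ be the space of real functions on slots that vanish outside the slots of $A$.

If $e$ is the $i$th edge at $v$, write $\nabla_{v,e}f=f(v,i)-f(v,i-1)$. Define

$$C=\{f\mid \nabla_{u,e}f+\nabla_{v,e}f=0\text{ for every edge }e=uv\}$$

and

$$q(f)=\|f\|^2-\frac14\sum_v\sum_{e\ni v}(\nabla_{v,e}f)^2 .$$

Expanding the squares gives

$$q(f)=\frac14\sum_v\Big(2f(v,0)^2+2f(v,d(v))^2+\sum_{i=1}^{d(v)}\big(f(v,i-1)+f(v,i)\big)^2\Big).$$

So $q$ is positive definite, and $q(f)=\|Lf\|^2$ for a rational matrix $L$. Let the columns of $Z$ be a basis of $C$, and set

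$$\Lambda=Z^TL^TLZ,\qquad G_H=Z\Lambda^{-1}Z^T,\qquad X_0=LG_H .$$

The matrix $G_H$ does not depend on the basis. The matrix $X_0$ is rational and computable in polynomial time. Its rows lie in $C$, and $X_0^TX_0=G_H$.

The next lemma is the reason for this choice of $q$.

**Lemma 4.1** *Let $F$ be a forest. Then $G_F$ has unit diagonal. Moreover, for every non-empty vertex set $A$ and every subspace $V\subseteq\mathbb R^A$,*

$$\operatorname{tr}(P_VG_F)\le\dim V+|A|-1 .$$

**Proof** Root each tree arbitrarily. For a non-root $v$ with parent edge $e$, let $\phi_v$ be the unit vector with $\langle\phi_v,f\rangle=\nabla_{v,e}f/\sqrt2$. These vectors have disjoint supports. Let $Q$ be their orthogonal complement.

For $f\in C$, the two differences belonging to an edge have equal squares, so

$$q(f)=\|f\|^2-\sum_v\langle\phi_v,f\rangle^2=\|P_Qf\|^2 .$$

Hence $P_Q$ is injective on $C$. The codimension of $Q$ is the number of edges, and that of $C$ is no larger. So $P_Q$ maps $C$ onto $Q$.

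Choose $Z$ so that the columns of $P_QZ$ are an orthonormal basis of $Q$. Then $\Lambda=I$ and $P_QG_FP_Q=P_Q$. In other words,

$$f^TG_Ff=\|f\|^2\quad\text{for all }f\in Q. \tag{3}$$

Every function supported on the slots of a root lies in $Q$, and any vertex can be made a root. This proves the first claim.

For the second claim, choose the roots so that one lies in $A$. Let $V'$ be the orthogonal complement of $V$ in $\mathbb R^A$. Since $Q$ imposes at most $|A|-1$ constraints on $\mathbb R^A$, positive semidefiniteness and Eq. 3 give

$$\operatorname{tr}(P_{V'}G_F)\ge\dim(V'\cap Q)\ge\dim V'-|A|+1 .$$

By the first claim, $\operatorname{tr}(P_VG_F)+\operatorname{tr}(P_{V'}G_F)=\dim V+\dim V'$. Subtracting completes the proof. □

Next we show that $G_H$ is close to the matrix of a forest wherever $H$ has few cycles.

**Lemma 4.2** *For every $\xi>0$ there are $R$ and $\kappa$, depending only on $\xi$ and $\Delta$, with the following property. Let $A$ be a vertex set of $H$, let $A^+$ consist of the vertices within distance $R+1$ of $A$, and let $c$ be the cycle rank of $H[A^+]$. Then there is a forest $F$, containing the vertices of $A$ with unchanged degrees, such that every subspace $V\subseteq\mathbb R^A$ satisfies*

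$$|\operatorname{tr}(P_VG_H)-\operatorname{tr}(P_VG_F)|\le\xi\dim V+\kappa c .$$

**Proof** As coordinates on $C$, use $f(v,0)$ for each vertex and one of the two opposite differences for each edge. Let $Z$ be the corresponding basis.

The values of $f$ at $v$ are an invertible linear function of the coordinates of $v$ and its edges. Only finitely many such functions occur for a given $\Delta$, and each coordinate is used by one or two vertices. Both $q$ and $\|\cdot\|^2$ are sums over vertices of positive definite forms. So there is $\beta>1$, depending only on $\Delta$, with

$$\beta^{-1}I\preceq\Lambda\preceq\beta I,\qquad\|Z\|_{op}^2\le\beta,\qquad\|G_H\|_{op}\le\beta^2. \tag{4}$$

Truncate the Neumann series of $\Lambda^{-1}$ to define

$$\tilde G_H=\beta^{-1}Z\sum_{j<R}(I-\Lambda/\beta)^jZ^T .$$

Then $0\preceq\tilde G_H\preceq G_H$ and $\|G_H-\tilde G_H\|_{op}\le\beta^2(1-\beta^{-2})^R$. Choose $R$ to make this at most $\xi/2$. The matrix $\Lambda$ couples only coordinates that share a vertex. Hence a row of $\tilde G_H$ at $v$ depends only on the vertices within distance $R$ of $v$ and their numbered edges.

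To *cut* an edge $uv$, replace it by two edges, from $u$ and from $v$ to two new leaves, keeping the numbering at $u$ and $v$. Cut $c$ edges of $H[A^+]$ to destroy its cycles, and cut every edge not contained in $A^+$. The result is a forest $F$.

The cuts of the second kind have no end within distance $R$ of $A$. So, among the slots of $A$, the rows of $\tilde G_H$ and $\tilde G_F$ differ only within distance $R$ of the first $c$ cuts. There are at most $2c(\Delta+1)^{R+1}$ such rows.

Consequently, on $\mathbb R^A$, the difference $G_H-G_F$ is the sum of two matrices. One has operator norm at most $\xi$. The other has operator norm at most $\beta^2$ and rank at most $2c(\Delta+1)^{R+1}$. The lemma follows with $\kappa=2\beta^2(\Delta+1)^{R+1}$. □

### 4.2 Separating the vertices

Lemma 4.1 allows a surplus of $|A|-1$ over the dimension. We now insert long gaps between the vertices, which makes a decomposition pay for this surplus in rows.

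Let $v_1,\dots,v_h$ be the vertices of $H$, let $m_0$ be the number of slots, and let $r_0$ be a bound on the number of rows. List the columns of $X_0$ vertex by vertex, in slot order. Form $X$ by inserting a *gap* of

$$T=\lceil18\,m_0r_0^5(1+\|X_0\|^2)^2\rceil$$

zero columns before $v_1$, between consecutive vertices, and after $v_h$.

**Lemma 4.3** *For every $r\le r_0$ there are disjoint non-empty vertex sets $A_j$, of total size at most $2r$, and subspaces $V_j\subseteq\mathbb R^{A_j}$ such that*

$$\sum_j(\dim V_j+|A_j|-1)\le r\quad\text{and}\quad\mathrm{GAIN}(X,r)\le1+\sum_j\operatorname{tr}(P_{V_j}G_H).$$

**Proof** Let $Y=WS$ be an optimal $r$-decomposition, so $\|X-Y\|\le\|X\|$. The columns of $S$ form fewer than $2r$ constant runs. Hence each gap contains at least $T/(2r)$ equal columns of $S$. Pick one of them as an *anchor*. This gives anchors $p_0<\dots<p_h$, at which the columns of $Y$ have norm at most $\zeta=\sqrt{2r/T}\,\|X\|$.

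We first make these columns exactly zero. Let $S_{IJ}$ be a largest non-singular submatrix within the anchor columns of $S$, and set $Y'=Y_{\cdot J}S_{IJ}^{-1}S_{I\cdot}$. The columns in $J$ span all anchor columns of $S$, so $Y'$ agrees with $Y$ at every anchor.

Matrices with consecutive ones are totally unimodular (Schrijver 1986), so $S_{IJ}^{-1}$ has entries in $\{0,\pm1\}$. Thus every column of $Y'$ has norm at most $r^2\zeta$. Let $Y_0$ consist of the slot columns of $Y-Y'$. Then

$$\|X_0-Y_0\|\le\|X-Y\|+\sqrt{m_0}\,r^2\zeta\le\|X-Y\|+\frac{\|X\|}{3(1+\|X\|^2)},$$

and therefore

$$\|X_0-Y_0\|^2\le\|X-Y\|^2+1. \tag{5}$$

Each row of $Y-Y'$ has the form $f=z^TS$ and vanishes at the anchors. Put $f_0=f_{m+1}=0$, and divide $\{1,\dots,m+1\}$ into the *cells*

$$[1,p_0],\ (p_0,p_1],\ \dots,\ (p_{h-1},p_h],\ (p_h,m+1].$$

The slots of $v_i$ lie in $(p_{i-1},p_i]$. Define a directed multigraph on the cells, with loops allowed: a row of $S$ with interval $[a,b]$ is an arc from the cell of $a$ to the cell of $b+1$.

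The sum of $f_x-f_{x-1}$ over a cell equals the net outflow of $z$ from that cell. So $f$ vanishes at the anchors if and only if $z$ is a circulation.

Consider a connected component with $r_j\ge1$ arcs and $h_j$ cells. Its circulations form a space of dimension $r_j-h_j+1$. The corresponding functions vanish at all anchors and do not change within other cells, so they vanish on those cells. Let $A_j$ be the set of vertices whose cells lie in the component, and let $V_j\subseteq\mathbb R^{A_j}$ consist of the restrictions of these functions to the slots. Omit the component if $A_j$ is empty. Since $|A_j|\le h_j\le2r_j$, we have $\dim V_j+|A_j|-1\le r_j$ and $\sum_j|A_j|\le2r$.

Every circulation is a sum of circulations on components. Hence the rows of $Y_0$ lie in the orthogonal sum of the $V_j$, and

$$\|X_0-Y_0\|^2\ge\|X\|^2-\sum_j\operatorname{tr}(P_{V_j}G_H).$$

Combining this with Eq. 5 proves the lemma. □

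## 5 Hardness of using fewer than $2k$ rows

We can now prove the main result: it is hard to tell whether rows can gain two units each, or only one.

**Proposition 5.1** *For every $0<\epsilon<1$ there is $c$ such that the following cases are hard to distinguish, given $k$ and an $n\times m$ matrix $X$ with $\|X\|^2\le ck$ and $n\le c\log m$.*

- *Yes: $\mathrm{GAIN}(X,k)\ge(2-\epsilon)k$.*
- *No: $\mathrm{GAIN}(X,r)\le r+\epsilon k$ for every $r\le2k$.*

**Proof** Set $\xi=\epsilon/9$, $D=\lceil100/\xi\rceil$ and $\Delta=2D$. Take $R$ and $\kappa$ from Lemma 4.2, and choose an integer

$$M\ge\max\big(2R+3,\ \kappa,\ 4D(\Delta+1)^{R+1}\big).$$

Let $H$ and $K$ be an instance from Proposition 3.1. Set $k=\lfloor(1+2\xi)DK/2\rfloor$, so that $DK/2\le k\le DK$. Build $X$ as in Sect. 4 with $r_0=2k$. By Eq. 4, $\|X\|^2\le\beta^2(\Delta+1)K/\delta\in\mathcal O(k)$. In particular, the gaps have polynomial length.

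*Yes case.* Let $U$ be the promised set. Let $Y$ equal $X$ on the slots of $U$, and zero elsewhere. The rows of $X_0$ lie in $C$, so the two jumps of $Y$ that belong to an edge inside $U$ are opposite. One interval produces both.

Any other jump can be produced by an interval ending at column $m$. There is one such jump for each edge leaving $U$, and there are two for each vertex of $U$. Counting the constant row, $Y$ needs at most $1+(1+\xi)DK/2+2K\le k$ rows.

Since the girth exceeds $2R+3$, every ball of radius $R+1$ induces a tree. Lemmas 4.1 and 4.2, applied to a single vertex, show that every slot column has squared norm at least $1-\xi$. The set $U$ has at least $(1-\xi)DK$ slots, so

$$\mathrm{GAIN}(X,k)\ge(1-\xi)^2DK\ge(2-8\xi)k .$$

*No case.* Let $r\le2k$. Take $A_j$ and $V_j$ from Lemma 4.3, and put $A=\bigcup_jA_j$ and $V=\bigoplus_jV_j$. Then $\dim V\le r$ and $|A|\le4DK$. Hence $|A^+|\le MK$, and $H[A^+]$ has cycle rank at most $K/M$. Apply Lemma 4.2 to $V$, and then Lemma 4.1 to each $V_j$:

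$$\begin{aligned}\mathrm{GAIN}(X,r)&\le1+\xi r+K+\sum_j\operatorname{tr}(P_{V_j}G_F)\\&\le1+\xi r+K+\sum_j(\dim V_j+|A_j|-1)\\&\le r+3\xi k .\end{aligned}$$

*Reducing $n$.* Replace $X$ by $X'=\Theta X/\sqrt n$, where $n$ is a perfect square and $\Theta$ has $n$ rows of independent uniform signs. The Hanson–Wright inequality (Rudelson and Vershynin 2013) states that, for a vector $x$ of such signs, a square matrix $B$, and an absolute constant $c_0>0$,

$$\Pr\big[|x^TBx-\operatorname{tr}B|>u\big]\le2\exp\big(-c_0\min(u^2/\|B\|^2,\ u/\|B\|_{op})\big).$$

Fix the row space $V$ of a C1P matrix with at most $2k$ rows. Take $B=I_n\otimes XP_VX^T$ and $u=n\xi k$. This $B$ has rank at most $2nk$ and operator norm at most $\beta^2$. So $\|X'P_V\|^2$ is within $\xi k$ of $\|XP_V\|^2$, except with probability $2e^{-\Omega(nk)}$.

There are at most $m^{4k}$ choices of $V$. Thus, for a suitable $n\in\mathcal O(\log m)$, all the optimal gains above change by at most $\xi k$ with probability $1-o(1)$. By Markov's inequality, $\|X'\|^2\le20\|X\|^2$ with probability at least $0.95$. As $9\xi=\epsilon$, the proposition follows. □

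The first consequence answers our question.

**Corollary 5.1** *For every $0<\epsilon<1$ there is $\gamma>0$ such that Dcmp$(2-\epsilon,1+\gamma)$ is hard, even for $n\in\mathcal O(\log m)$. In particular, Dcmp$(2-\epsilon,1)$ is hard.*

**Proof** Apply Proposition 5.1 with $\epsilon/4$, and set $\gamma=\epsilon/(4c)$. In the Yes case a solution has gain at least $(2-\epsilon/4)k-\gamma ck=(2-\epsilon/2)k$. In the No case it has gain at most $(2-3\epsilon/4)k$. □

**Corollary 5.2** *Let $0<\rho<2$ and $0<\epsilon\le1-\rho/2$. It is hard to find a $\lfloor\rho k\rfloor$-decomposition with gain at least $(\rho/2+\epsilon)\,\mathrm{GAIN}(X,k)$.*

**Proof** Apply Proposition 5.1 with $\epsilon/2$. The gain of a solution is at least $(\rho+3\epsilon/2)k$ in the Yes case, and at most $(\rho+\epsilon/2)k$ in the No case. □

## 6 Algorithms

The results of this section are unconditional. We assume $k\ge2$, as the case $k=1$ is solved by the mean column.

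### 6.1 Maximizing the gain

Corollary 5.2 is matched by a simple dynamic program. For $r=k$ its ratio is $1/2$.

**Proposition 6.1** *For $r\le2k-1$, an $r$-decomposition with gain at least $\frac{r-1}{2k-2}\mathrm{GAIN}(X,k)$ can be found in polynomial time.*

**Proof** Arrange the columns on a cycle, and give an arc $I$ the value $\|\sum_{i\in I}X_{\cdot i}\|^2/|I|$. Find at most $r-1$ disjoint arcs of maximum total value, using a dynamic program for each of the $m$ rotations. Each arc or its complement is an interval. So a C1P matrix with $r$ rows spans the indicators of these arcs, and gains at least their total value.

The row space of an optimal $S$ with $k$ rows lies in the span of the indicators of at most $2k-2$ disjoint arcs. Their total value is therefore at least $\mathrm{GAIN}(X,k)$, and the best $r-1$ of them carry the stated fraction. □

### 6.2 Trading error for rows

We now show that $\gamma$ in Corollary 5.1 must tend to zero with $\epsilon$. Like the Merge heuristic of Tatti (2023), our algorithm starts from an optimal segmentation. It then adjusts a few levels so that chosen jumps vanish or cancel in pairs.

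We may assume $m\ge2k-1$. Indeed, if $m\le k$, then $X$ is itself a $k$-decomposition. Otherwise we can duplicate every column, and keep the better copy of each column in the output. This preserves all guarantees below.

Consider an optimal segmentation with $\ell\ge3$ segments, having lengths $w_i$ and means $\mu_i$. We use the jumps of the matrix $(\mu_1,\dots,\mu_\ell)$, and call jumps $i$ and $i+1$ the *ends* of segment $i$.

A *block* is a set $B$ of one or two jumps. Let $\partial B$ be the set of segments with exactly one end in $B$, so $1\le|\partial B|\le2|B|$. The sum of the jumps in $B$ has the form $J(B)=\sum_{i\in\partial B}\pm\mu_i$. Let $\sigma(B)$ be the shortest segment in $\partial B$, with ties broken by index. Define the *cost* of $B$ as $c(B)=w_{\sigma(B)}\|J(B)\|^2$. Two disjoint blocks *conflict* if $\sigma(B)\in\partial B'$ or $\sigma(B')\in\partial B$.

**Algorithm 1:** Pair$(X,\ell,p)$

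```
compute an optimal segmentation of X with ℓ segments;
find p disjoint blocks of minimum total cost;
keep ⌈p/2⌉ of them, no two in conflict;
foreach kept block B do
    change the level of segment σ(B) so that J(B) becomes 0;
return the resulting matrix, decomposed as in Lemma 2.1;
```

**Lemma 6.1** *For $p\le\ell$, Pair runs in polynomial time and returns an $(\ell-\lceil p/2\rceil)$-decomposition. Its error is at most $\mathrm{SEG}(X,\ell)$ plus the total cost of the $p$ blocks.*

**Proof** Assume $p\ge1$, as the claim is immediate otherwise. The blocks are given by a minimum-weight matching of size $p$ in the complete graph on the jumps, with a pendant edge added at each jump to represent its singleton.

We claim that the conflicts form a forest. Let $B$ point to $B'$ if $\sigma(B)\in\partial B'$. Each block points to at most one other block, so a cycle of three or more blocks would be a directed cycle. Along it, $\sigma$ never increases in the order by length and index, so it is constant. But a segment lies in at most two of the sets $\partial B$, a contradiction. A 2-coloring of the forest now yields $\lceil p/2\rceil$ blocks without conflicts.

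Changing the level of $\sigma(B)$ affects no other kept block. The residual of a segment is orthogonal to constants, so the change increases the error by exactly $c(B)$.

The other end of $\sigma(B)$ lies in no kept block. Thus the remaining jumps form one more non-empty set, which also sums to zero. Lemma 2.1 gives the number of rows. □

Next we show that many cheap blocks exist, even though the optimal decomposition may have quite different end points.

**Lemma 6.2** *Let $E=2\,\mathrm{SEG}(X,\ell)+2\,\mathrm{OPT}(X,k)$. There is a family of disjoint blocks, with $b_1$ singletons and $b_2$ pairs, such that*

$$2b_1+b_2\ge2\ell-3k+3,\qquad\sum_B\frac{c(B)}{|B|}\le4E,$$

*and $\mathrm{SEG}(X,\ell-b_1+1)\le\mathrm{SEG}(X,\ell)+E$.*

**Proof** Let $Y$ be the segmentation and $Y^*$ an optimal $k$-decomposition. Among the columns of $Y^*$ within segment $i$, let $\nu_i$ be the closest to $\mu_i$. Then

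$$\sum_iw_i\|\mu_i-\nu_i\|^2\le\|Y-Y^*\|^2\le E .$$

The matrix $(\nu_1,\dots,\nu_\ell)$ is a $k$-decomposition, so Lemma 2.1 partitions its jumps into at least $\ell-k+1$ zero-sum sets. Take the sets of size at most two. Counting elements gives $3(\ell-k+1)\le\ell+2b_1+b_2$, which is the first claim.

For these blocks, $J(B)=\sum_{i\in\partial B}\pm(\mu_i-\nu_i)$. By the Cauchy–Schwarz inequality and the choice of $\sigma(B)$,

$$c(B)\le2|B|\sum_{i\in\partial B}w_i\|\mu_i-\nu_i\|^2 .$$

Each segment occurs in at most two of these sums, which proves the second claim.

Finally, using the levels $\nu_i$ in place of $\mu_i$ increases the error by at most $E$. It makes $b_1$ jumps vanish, and at most one of them is the jump between the last and the first column. This proves the third claim. □

**Proposition 6.2** *For every integer $0\le t\le k/4$, Pair$(X,2k-1,2t)$ returns a $(2k-1-t)$-decomposition with error at most $(1+64t/k)\,\mathrm{OPT}(X,k)$. Hence Dcmp$(2-\gamma/64,1+\gamma)$ is solvable in polynomial time for $0\le\gamma\le16$.*

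**Proof** Apply Lemma 6.2 with $\ell=2k-1$. Then $b=2b_1+b_2>k$, and $E\le4\,\mathrm{OPT}(X,k)$ by Eq. 1. The weights $x_B=4t/(b|B|)$ lie in $[0,1]$ and sum to $2t$. So the $2t$ cheapest blocks of the family cost at most

$$\sum_Bx_Bc(B)\le\frac{4t}{k}\cdot4E\le\frac{64t}{k}\,\mathrm{OPT}(X,k).$$

Lemma 6.1 gives the first claim. For the second, take $t=\lfloor\gamma k/64\rfloor$. □

**Proposition 6.3** *For every $\epsilon>0$, Dcmp$(3/2+\epsilon,\ 34\cdot3^{\lceil1/(4\epsilon)\rceil})$ is solvable in polynomial time.*

**Proof** Compute the optimal segmentations and the outputs of Pair for all $p\le\ell\le2k-1$. Return the best one with at most $(3/2+\epsilon)k$ rows.

For the analysis, write $\Phi(\ell)=\mathrm{SEG}(X,\ell)+\mathrm{OPT}(X,k)$. Start from $\ell=2k-1$, where $\Phi(\ell)\le2\,\mathrm{OPT}(X,k)$. If $\ell\le(3/2+\epsilon)k$, the segmentation itself is admissible, and we stop. Otherwise apply Lemma 6.2.

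If $b_1\le2\epsilon k+3$, then Pair with $p=b_1+b_2$ uses at most

$$\ell-\frac{b_1+b_2}2\le\frac{3k-3+b_1}2\le(3/2+\epsilon)k$$

rows. Its error is at most $\mathrm{SEG}(X,\ell)+8E\le17\Phi(\ell)$, and we stop.

If $b_1>2\epsilon k+3$, replace $\ell$ by $\ell-b_1+1$ and repeat. This decreases $\ell$ by more than $2\epsilon k$ and at most triples $\Phi$. There are at most $\lceil1/(4\epsilon)\rceil$ such replacements, which gives the bound. □

## 7 Related work

The closest work is that of Tatti (2023), who introduced the decomposition and proved the first two lines of Table 1. The hardness proof there uses Subset-Sum, and its instances can be decomposed exactly with one extra row. We are not aware of an earlier polynomial-time algorithm with a bounded error ratio on arbitrary inputs that uses $(2-\epsilon)k$ rows.

Exact representation of a single sequence by weighted intervals is better understood. Bansal et al. (2006) gave a $9/7$-approximation of the number of intervals for positive weights, and Karloff et al. (2011) gave a $(23/18+\epsilon)$-approximation for arbitrary weights. Both pack small zero-sum sets of jumps, and Pair carries that idea over to noisy data. The closely related minimum common integer partition problem for two multisets has a $6/5$-approximation (Tong and Lin 2014). Corollary 5.1 shows that ratios of this kind do not extend to matching the least-squares error of a matrix.

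For inexact representation, the greedy method of Natarajan (1995) applies to general dictionaries, but loses both in the error and, by a logarithmic factor, in the number of terms. Acharya et al. (2015) use additional segments to speed up ordinary segmentation. Comparing a constrained model with the optimal segmentation, as in Lemma 6.2, follows Gionis and Mannila (2003).

SSEH has been used to prove hardness for robust subspace recovery (Hardt and Moitra 2013) and for certifying restricted isometry (Natarajan and Wu 2014). Those reductions can place the graph in an arbitrary matrix or point set, whereas our solutions must be built from intervals. That SSEH also controls somewhat larger sets, which we rederive in Proposition 3.1, was shown by Raghavendra et al. (2012). Reducing degrees by sampling between clouds goes back to Trevisan (2001), and deleting short cycles to Erdős (1959).

On a forest, $G_F$ is the covariance matrix of a Gaussian Markov field, and $q$ comes from the usual formula for decomposable graphical models (Lauritzen 1996). The polynomial approximation in Lemma 4.2 is a standard way to localize the inverse of a sparse matrix (Demko et al. 1984). The new step is that the surplus in Lemma 4.1 equals the cost in rows in Lemma 4.3.

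## 8 Concluding remarks

We asked how many rows are needed to match the best column-coherent decomposition efficiently. Under SSEH and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, the factor 2 given by segmentation is optimal, and $1/2$ is the optimal ratio for the gain. Once any fixed loss in the error is allowed, the factor drops below 2.

The lower bounds concern the worst case and do not conflict with the good empirical results reported for Merge. They use logarithmically many time series, and we do not know whether the factor 2 is necessary for a constant number of series. It is also open whether SSEH can be replaced by $\mathbf P\ne\mathbf{NP}$, and whether the factor $3/2$ in Proposition 6.3 can be lowered.

## References

Acharya J, Diakonikolas I, Hegde C, Li J, Schmidt L (2015) Fast and near-optimal algorithms for approximating distributions by histograms. In PODS

Bansal N, Coppersmith D, Schieber B (2006) Minimizing setup and beam-on times in radiation therapy. In APPROX

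Bellman R (1961) On the approximation of curves by line segments using dynamic programming. Commun ACM 4(6):284

Demko S, Moss WF, Smith PW (1984) Decay rates for inverses of band matrices. Math Comp 43:491–499

Erdős P (1959) Graph theory and probability. Canad J Math 11:34–38

Gionis A, Mannila H (2003) Finding recurrent sources in sequences. In RECOMB, pp 123–130

Hardt M, Moitra A (2013) Algorithms and hardness for robust subspace recovery. In COLT. arXiv:1211.1041

Karloff H, Korn F, Makarychev K, Rabani Y (2011) On parsimonious explanations for 2-D tree- and linearly-ordered data. In STACS. arXiv:1101.1941

Lauritzen SL (1996) Graphical models. Oxford University Press

Natarajan A, Wu Y (2014) Computational complexity of certifying restricted isometry property. In APPROX. arXiv:1406.5791

Natarajan BK (1995) Sparse approximate solutions to linear systems. SIAM J Comput 24(2):227–234

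Raghavendra P, Steurer D (2010) Graph expansion and the unique games conjecture. In STOC

Raghavendra P, Steurer D, Tulsiani M (2012) Reductions between expansion problems. In CCC. arXiv:1011.2586

Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-gaussian concentration. Electron Commun Probab 18

Schrijver A (1986) Theory of linear and integer programming. Wiley

Tatti N (2023) Column-coherent matrix decomposition. Data Min Knowl Disc 37:2564–2588

Tong W, Lin G (2014) An improved approximation algorithm for the minimum common integer partition problem. In ISAAC, pp 353–364

Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. In STOC
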